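\documentclass[12pt, reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks, linkcolor=blue, citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{corollary}[subsection]{Corollary}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{prop}[subsection]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[subsection]{Definition}
\newtheorem{exam}[subsection]{Example}
\newtheorem{remark}[subsection]{Remark}
\newtheorem{note}[subsection]{Note}

\newcommand{\R}{\mathbb R}
\newcommand{\ga}{\alpha}
\newcommand{\gs}{\sigma}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Balanced and unbalanced optimal quantizers]{Balanced and unbalanced optimal quantizers for mirror-symmetric distributions}
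\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a probability measure and a constraint are invariant under the same reflection, one expects an optimal quantizer to divide its points evenly between the two sides of the mirror. We determine how far this is true for squared error and measures with finite second moment. For a constraint that is a compact convex curve in the plane there is a dichotomy. If the medial axis of the curve lies in the mirror, then every symmetric measure has a balanced optimal set of $n$-points for every $n$. Otherwise, for each $n\geq 5$ there is a symmetric measure all of whose optimal sets split as $2$ and $n-2$. Without a constraint, in $\R^d$ with $d\geq 2$, the least possible proportion of optimal Voronoi regions that carry mass from a given closed side of the mirror has exact order $1/(d\log d)$.
\end{abstract}

\maketitle

\section{Introduction}

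Consider a Borel probability measure $P$ on $\R^d$ and a nonempty closed set $S\subseteq \R^d$, the \emph{constraint}. All measures in this paper have finite second moment, and $|\cdot|$ is the Euclidean norm. The \emph{distortion error} of a finite set $\ga$ and the \emph{$n$th constrained quantization error} are
\[V(P;\ga)=\int\min_{a\in\ga}|x-a|^2\,dP(x),\qquad V_n=V_n(P)=\inf\{V(P;\ga):\ga\subseteq S,\ 1\leq\card\ga\leq n\}.\]
The infimum is attained (see \cite[Lemma~7]{Q}), and a minimizer is an \emph{optimal set of $n$-points}. For $S=\R^d$ it is an \emph{optimal set of $n$-means}. The constrained problem was formulated by Pandey and Roychowdhury \cite{PR}, and general bounds on its rate are given in \cite{Q}. For the unconstrained theory we refer to \cite{GL}.

Biteng, Caguiat, Deb, Roychowdhury and Villanueva \cite{BCDRV} studied the uniform distribution on the base of an equilateral triangle, with the other two sides as the constraint. They prove that each side receives at least one, two and three points once $n\geq 2$, $4$ and $6$, respectively. They then appeal to symmetry to conclude that the two numbers differ by at most one \cite[Remark~3.9]{BCDRV}. The same appeal is made for a discrete distribution in \cite[Proposition~3.2.5]{TBKPR}. Symmetry alone, however, only says that the reflection of an optimal set is optimal. This raises the question of the present paper: \emph{which symmetric constraints give a balanced allocation for every symmetric distribution, and how unbalanced can the allocation be otherwise?}

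Earlier work on symmetric distributions that we know of concerns the symmetry and shape of the optimal set. Optimal sets need not be symmetric \cite[Section~5]{GL}, although they are under the usual one-dimensional uniqueness conditions (see \cite{BP} for a recent version). Symmetric multivariate distributions are studied in \cite{T}, and two touching spheres with $n=2$ in \cite{BG}. We have not found a bound on the imbalance that holds for all symmetric distributions in dimension two or more.

In Section~\ref{sec3} we answer the question for compact convex curves in the plane (Theorem~\ref{theo1}). What decides it is the \emph{medial axis} of $S$, the set of points having more than one nearest point in $S$. If it lies in the mirror, then a balanced optimal set always exists. If not, then for each $n\geq5$ some symmetric distribution forces the split $(2,n-2)$. The constraint of \cite{BCDRV} is of the first kind, and adding the base of the triangle to it produces a constraint of the second kind.

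The unconstrained problem lies between these extremes. In Section~\ref{sec4} we show, for a symmetric $P$ with at least $n$ points in its support, that each closed side of the mirror gives mass to at least $cn/(d\log 2d)$ Voronoi regions of any optimal set of $n$-means (Theorem~\ref{theo2}). In Section~\ref{sec5} we show that for $d\geq2$ this is sharp up to the absolute constant $c$, logarithm included (Theorem~\ref{theo3}).

The proofs also give a result that involves no symmetry (Corollary~\ref{cor1}). For every $P$ on $\R^d$ with at least $n$ points in its support, the unconstrained errors satisfy
\[V_{n-1}-V_n<V_m-V_{m+1}\qquad\text{whenever } n>Cm\,d\log 2d,\]
and the order $d\log 2d$ is best possible. For finitely supported measures on the line, $V_n$ is known to be convex in $n$ (see \cite{AST}). In higher dimensions, \cite{BFJ} estimates the number of points needed to reduce $V_m$ by a given factor, which is a different question.

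\begin{remark}
Our aim is the order of the imbalance, and we have not tried to optimize the absolute constants. The letters $c$ and $C$, when they denote constants, are positive and independent of $d$, $n$ and $P$.
\end{remark}

\section{Preliminaries}

We write $\rho(x,y)=|x-y|^2$, $\rho(x,A)=\min_{a\in A}\rho(x,a)$ and $t_+=\max(t,0)$. The \emph{Voronoi region} of $a\in\ga$ is $M(a|\ga)=\{x:\rho(x,a)=\rho(x,\ga)\}$. Let $\Pi(x)$ be the set of points of $S$ nearest to $x$. The map $\Pi$ is upper semicontinuous, so it is continuous on the set where it is single-valued. Adding the two inequalities that define nearest points gives
\begin{equation}\label{mono}
(c-c')\cdot(x-x')\geq 0\qquad\text{for } c\in\Pi(x),\ c'\in\Pi(x').
\end{equation}

Fix a hyperplane $L$, the \emph{mirror}. Let $\gs$ be the reflection in $L$, and let $H_1,H_2$ be the open half-spaces bounded by $L$. \emph{Symmetric} means invariant under $\gs$. For a symmetric $S$ put $S_i=S\cap\overline{H_i}$. A finite set $\ga\subseteq S$ is \emph{balanced} if $\card(\ga\cap S_1)$ and $\card(\ga\cap S_2)$ differ by at most one. If $x,a\in H_1$, then $\rho(x,a)<\rho(x,\gs a)$. Hence $\Pi(x)\subseteq S_1$ for $x\in H_1$.

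\begin{note}\label{note1}
By a \emph{symmetric convex curve} we mean a closed, connected, symmetric subset $S$ of $\partial\Omega$ with more than one point, where $\Omega\subset\R^2$ is a symmetric compact convex set with nonempty interior. Thus $S$ is either $\partial\Omega$ or an arc with one endpoint in $H_1$ and the other in $H_2$. In both cases $S_1$ is an arc, and only its endpoints can lie on $L$.
\end{note}

We use the following standard facts.

\begin{prop}[{\cite[Theorems~4.1 and 4.2]{GL}}]\label{prop0}
Let $\supp P$ have at least $n$ points, and let $\ga$ be an optimal set of $n$-means. Then $\card\ga=n$, the Voronoi regions have positive probability and overlap in null sets, and each $a\in\ga$ is the centroid of $P$ on $M(a|\ga)$.
\end{prop}

\section{Optimal sets of $n$-points on symmetric convex curves}\label{sec3}

Throughout this section $S$ is a symmetric convex curve. Given a finite set $\ga\subseteq S$, reflect its points in $H_2$ into $S_1$. List the resulting points, with multiplicity, as $c_1,\dots,c_n$ in their order along the arc $S_1$. The \emph{zigzag} of $\ga$ is
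\[\ga^*=\{c_1,\ \gs c_2,\ c_3,\ \gs c_4,\ \dots\}.\]
A point occurs in the list at most twice, and at most once if it lies on $L$. By Note~\ref{note1}, the $c_i$ outside $L$ have consecutive indices. So $\ga^*$ has $n$ points and is balanced. We compare $\ga$ and $\ga^*$ on each pair $\{x,\gs x\}$, as in the method of two-point rearrangement \cite{BS}.

\begin{prop}\label{prop1}
If the medial axis of $S$ lies in $L$, then $V(P;\ga^*)\leq V(P;\ga)$ for every symmetric $P$ and every nonempty finite $\ga\subseteq S$.
\end{prop}

\begin{proof}
Fix $x\in H_1$, and let $a\in S_1$. Every point $y$ of the segment from $a$ to $x$ has a unique nearest point $\pi(y)$ in $S$. It belongs to $S_1$, and
\[|x-\pi(y)|\leq|x-y|+|y-a|=|x-a|.\]
Thus $a$ is joined to $\pi(x)$ by a path in $S_1$ that stays within distance $|x-a|$ of $x$. It follows that every closed disc centered at $x$ meets $S_1$ in a connected set. Hence the numbers $f_i=\rho(x,c_i)$ satisfy $f_j\leq\max(f_i,f_l)$ for $i<j<l$. If $f_k$ is the smallest of them, then $\min_{i\neq k}f_i$ is therefore attained at $k-1$ or $k+1$. (The case $n=1$ is trivial.)

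Let $\beta=\{\tau_1c_1,\dots,\tau_nc_n\}$, where each $\tau_i$ is the identity or $\gs$. We claim that
\begin{equation}\label{pair}
\rho(x,\beta)+\rho(\gs x,\beta)\geq f_k+\min\Big\{\rho(\gs x,c_k),\ \min_{i\neq k}f_i\Big\},
\end{equation}
with equality if the $\tau_i$ alternate. Replacing $\beta$ by $\gs\beta$ if necessary, assume that $\tau_k$ is the identity. Then $\rho(x,\beta)=f_k$. Also $\rho(\gs x,\tau_ic_i)\geq f_i$, with equality when $\tau_i=\gs$. In the alternating case this happens for $i=k\pm1$, and the claim follows.

Both $\ga$ and $\ga^*$ have the form $\beta$, so the left side of \eqref{pair} is no larger for $\ga^*$ than for $\ga$. For $x\in L$ we have $\rho(x,\ga)=\rho(x,\ga^*)$. Integration completes the proof.
\end{proof}

For the converse we need a suitable point of the medial axis.

\begin{lemma}\label{lemma1}
If the medial axis of $S$ does not lie in $L$, then some $x_0\in H_1$ has exactly two nearest points $p,q$. Both lie in $H_1$, and $\rho(y,S)<\rho(y,p)$ for every $y\neq x_0$ on the perpendicular bisector of $p$ and $q$.
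\end{lemma}

\begin{proof}
Put the origin at a point of the medial axis in $H_1$. The set $\Pi(0)$ lies on a circle about $0$. It is not the whole circle, since that circle would equal $\partial\Omega$ and have its center on $L$. So the circle contains a closed arc $I$ that meets $\Pi(0)$ exactly in its two distinct endpoints $p',q'$. If $u\in I$, $t>0$ and $c\in\Pi(tu)$, then \eqref{mono} gives $c\cdot u\geq\max(p'\cdot u,q'\cdot u)$. No point of $\Pi(0)$ other than $p',q'$ satisfies this for any $u\in I$. Hence, for all small $t$, the set $\Pi(tI)$ lies in two disjoint discs about $p'$ and $q'$. It contains both $p'$ and $q'$, so $\Pi$ is not single-valued on the connected set $tI$. Thus the medial axis has uncountably many points in $H_1$.

By \eqref{mono}, the convex hulls of the sets $\Pi(x)$ have disjoint interiors. The interior is nonempty when $\card\Pi(x)\geq3$, so there are only countably many such $x$. This gives $x_0\in H_1$ with $\Pi(x_0)=\{p,q\}\subseteq S_1$.

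At most one of $p,q$ is an endpoint of $S$. Suppose that $p$ is not, and let $D$ be any open disc disjoint from $S$ with $p,q\in\partial D$. The intersection of $D$ with a small disc about $p$ is connected, misses $\partial\Omega$, and meets the segment $pq\subseteq\Omega$. It therefore lies in $\Omega$. So $\Omega$ has only one supporting line at $p$, namely the tangent to $D$. This tangent and the points $p,q$ determine $D$, which proves the last assertion. If $p$ were on $L$, the supporting line would be perpendicular to $L$ by symmetry, forcing $x_0\in L$. Thus $p\in H_1$. The same argument applies to $q$ unless it is an endpoint of $S$, and then $q\in H_1$ by Note~\ref{note1}.
\end{proof}

\begin{prop}\label{prop2}
Suppose that the medial axis of $S$ does not lie in $L$, and let $n\geq5$. Then there is a finitely supported symmetric $P$ for which every optimal set of $n$-points has $2$ points in one open half-plane and $n-2$ in the other.
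\end{prop}

\begin{proof}
Take $x_0,p,q$ from Lemma~\ref{lemma1}, and put $N=n-3$, $\eta=\frac1{20N}$ and $\xi=\frac{\eta}{20N}$. We build $N$ sites near $p$ and one at $q$, each worth about one unit of distortion. Each site near $p$ also earns a bonus $\eta$, but only if the site at $q$ is unoccupied.

\emph{Step 1: points near $x_0$.} Choose $0<R_0\leq|p-q|/10$ so that the closed discs of radius $R_0$ about $p$ and $q$ lie in $H_1$. Let $S_p,S_q$ be their intersections with $S$. The nonnegative functions
\[G_p(x)=\rho(x,p)-\rho(x,S_p),\qquad G_q(x)=\rho(x,q)-\rho(x,S_q)\]
vanish at $x_0$. They are $2R_0$-Lipschitz, being maxima of affine functions with such slopes. By Lemma~\ref{lemma1}, after exchanging $p$ and $q$ if necessary, there are points $y$ on the bisector, arbitrarily near $x_0$, with $G:=G_p(y)>0$ and $G_q(y)\leq G$. Put $x=y+G(q-p)/\rho(p,q)$. Then
\[\rho(x,p)-\rho(x,q)=2G,\qquad \tfrac45G\leq G_p(x)\leq\tfrac65G,\qquad G_q(x)\leq\tfrac65G.\]
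Since $\Pi(x)\subseteq S_p\cup S_q$ near $x_0$, we obtain points $x$ arbitrarily near $x_0$ with
\begin{equation}\label{near}
0<G_p(x)\leq\rho(x,p)-\rho(x,q)\leq\rho(x,p)-\rho(x,S)\leq4G_p(x).
\end{equation}
As $x\to x_0$, the set $\{c\in S:\rho(x,c)\leq\rho(x,p)\}$ is eventually contained in any given neighborhood of $\{p,q\}$.

\emph{Step 2: the atoms.} The \emph{gain} at $c\in S$ of an atom of mass $w$ at $x$ is $w(\rho(x,p)-\rho(x,c))_+$. For $j=1,\dots,N$ in turn, choose $x_j\in H_1$ satisfying \eqref{near}, and a point $a_j$ of $S_p$ nearest to $x_j$. Note that $a_j\neq p$. Give $a_j$ the mass $1/\rho(a_j,p)$ and $x_j$ the mass $\eta/G_p(x_j)$. If $x_j$ is close enough to $x_0$, then the following hold.
\begin{itemize}
\item The gain of $a_j$ is at most $1$, equals $1$ at $a_j$, and vanishes for $|c-p|\geq R_{j-1}$.
\item The gain of $x_j$ is at most $4\eta$ on $S$ and at most $\eta$ on $S_p$. It equals $\eta$ at $a_j$, takes a value $\eta_j\geq\eta$ at $q$, and vanishes for $c\notin S_q$ with $|c-p|\geq R_{j-1}$.
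\end{itemize}
Then choose $0<R_j<|a_j-p|$ so that both gains are at most $\xi$ for $|c-p|<R_j$, and let $Z_j=\{c\in S:R_j\leq|c-p|<R_{j-1}\}$.

Let $Z_0\subseteq S_q$ be a relative neighborhood of $q$ on which the gain of each $x_j$ is at most $\eta_j+\xi$. Put $\omega=1+\frac32\eta-\sum_j\eta_j\in(0,1)$. The last atom has mass $\omega/(\eps\rho(p,q))$ and is placed at $z=(1-\eps)x_0+\eps q$. We have
\[\rho(z,p)-\rho(z,c)=(1-\eps)\big(\rho(x_0,p)-\rho(x_0,c)\big)+\eps\big(\rho(q,p)-\rho(q,c)\big).\]
So its gain equals $\omega$ at $q$ and is at most $\omega(1-\rho(q,c)/\rho(q,p))_+$ on $S$. For small $\eps$ it vanishes outside any given neighborhood of $\{p,q\}$. Fix $\eps$ so that it is at most $\xi$ outside $Z_0$. Let $\mu$ be the sum of the $2N+1$ atoms. All their gains vanish on $S_2$.

\emph{Step 3: the total gain.} For $\beta\subseteq S$ let $\Gamma(\beta)=\int(\rho(x,p)-\rho(x,\beta\cup\{p\}))\,d\mu$. This is the sum over the atoms of their largest gain on $\beta$. By construction,
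\begin{equation}\label{good}
\Gamma(\{q\})+\Gamma(\{a_1,\dots,a_N\})\geq(N+1)(1+\eta)+\tfrac12\eta.
\end{equation}
Let $\card\beta=k\leq N+1$. If $\beta$ meets fewer than $k$ of the disjoint sets $Z_0,\dots,Z_N$, then $\Gamma(\beta)\leq k-1+4N\eta+(N+1)\xi<k$. Otherwise its points lie in $k$ different sets $Z_j$, and
\[\Gamma(\beta)\leq k+(2N+1)\xi+\begin{cases}k\eta&\text{if }\beta\cap Z_0=\emptyset,\\ \frac32\eta&\text{if }\beta\cap Z_0\neq\emptyset.\end{cases}\]
In all cases $\Gamma(\beta)\leq k+\phi(k)\eta+(2N+1)\xi$, where $\phi(1)=\phi(N+1)=\frac32$ and $\phi(k)=k$ otherwise. Consequently, if $\card\beta+\card\beta'\leq N+1$ and the two cardinalities are not $1$ and $N$, then
\begin{equation}\label{bad}
\Gamma(\beta)+\Gamma(\beta')\leq(N+1)(1+\eta)+\tfrac14\eta.
\end{equation}

\emph{Step 4: the measure.} Let $P$ be the normalization of $\mu+\gs\mu+t\delta_p+t\delta_{\gs p}$ with $t$ large. We compute distortions before normalizing. Put $E=\int\rho(x,p)\,d\mu$. By \eqref{good}, the set $\{p,q,\gs p,\gs a_1,\dots,\gs a_N\}$ has distortion at most $2E-(N+1)(1+\eta)-\frac12\eta$. An optimal set must therefore contain points within $\sqrt{2E/t}$ of $p$ and of $\gs p$. Let $\beta$ and $\gs\beta'$ be the sets of its other points in $H_1$ and $H_2$. Its distortion is at least $2E-\Gamma(\beta)-\Gamma(\beta')-O(t^{-1/2})$. For large $t$, \eqref{bad} forces the cardinalities of $\beta,\beta'$ to be $1$ and $N$.
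\end{proof}

Propositions~\ref{prop1} and~\ref{prop2} give our first theorem.

\begin{theorem}\label{theo1}
Let $S$ be a symmetric convex curve in the plane.
\begin{enumerate}
\item[(i)] If the medial axis of $S$ lies in the mirror, then every symmetric $P$ has a balanced optimal set of $n$-points for every $n$. In fact, the zigzag of any optimal set is optimal.
\item[(ii)] Otherwise, for each $n\geq5$ there is a finitely supported symmetric $P$ all of whose optimal sets of $n$-points have exactly $2$ points on one half of $S$ and $n-2$ on the other.
\end{enumerate}
\end{theorem}

\begin{remark}
Atoms are not essential in (ii). Step~4 applies to every set whose unnormalized distortion is within $\eta/8$ of the minimum. Also, $V(P;\ga)^{1/2}$ is $1$-Lipschitz in $P$ for the quadratic Wasserstein distance. So $P$ may be convolved with a narrow isotropic Gaussian.
\end{remark}

\begin{exam}
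Let $S$ consist of the two equal sides of an isosceles triangle. Then $S_1$ is a segment, so points of $H_1$ have unique nearest points, and (i) applies. This justifies the restriction to balanced sets when computing $V_n$ in \cite{BCDRV} and \cite[Section~3.2]{TBKPR}. If a polygonal convex curve has a corner off the mirror, then nearby points on the interior bisector of that corner have two nearest points. So (ii) applies to the whole boundary of the triangle.
\end{exam}

\begin{exam}
The medial axis of a noncircular ellipse is a segment of its major axis. The ellipse therefore falls under (i) when the mirror is its major axis, and under (ii) when the mirror is its minor axis.
\end{exam}

\section{A bound on the imbalance of optimal sets of $n$-means}\label{sec4}

From now on $S=\R^d$. Since a Voronoi region may straddle the mirror, we say that $a\in\ga$ \emph{serves} $\overline{H_i}$ if $P(M(a|\ga)\cap\overline{H_i})>0$. An optimal element that serves only one side lies on that side, because it is a centroid.

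We begin with two lemmas. The first is a case of the linear programming bound for spherical codes \cite{DGS}.

\begin{lemma}\label{code}
A family of unit vectors in $\R^d$ whose pairwise inner products are at most $\frac1{2d}$ has at most $4d$ members.
\end{lemma}

\begin{proof}
Let $(t_{ij})$ be the Gram matrix of $N$ such vectors. Then $\sum t_{ij}\geq0$ and $\sum t_{ij}^2\geq N^2/d$. Hence $\frac{N^2}{2d}\leq\sum_{i,j}(t_{ij}+1)(t_{ij}-\frac1{2d})\leq2N$.
\end{proof}

\begin{lemma}\label{tail}
Let $\mu$ be a finite measure, $E$ a Borel set and $z\in\R^d$. If $\int_E(\rho(x,z)-\rho(x,c))_+\,d\mu\leq\kappa$ for all $c\in\R^d$, then $\big(\int_E|x-z|\,d\mu\big)^2\leq7d\kappa\,\mu(E)$.
\end{lemma}

\begin{proof}
Take $c=z+s\theta$, where $s>0$ and $\theta$ is a standard Gaussian vector. The integrand is at least $2s((x-z)\cdot\theta)_+-s^2|\theta|^2$. Taking expectations gives $2s(2\pi)^{-1/2}\int_E|x-z|\,d\mu-s^2d\,\mu(E)\leq\kappa$. Now optimize in $s$.
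\end{proof}

The next proposition is the main estimate. It compares a set $A$ in which every merger costs at least one unit with a set $B$ to which no added point brings more than one unit.

\begin{prop}\label{key}
Let $A,B\subset\R^d$ be finite and nonempty. Let $\mu$ be a finite measure carried by disjoint Borel sets $M_a$, $a\in A$, where $M_a$ has mass $p_a>0$ and centroid $a$. Suppose that, for all distinct $a,a'\in A$ and all $c\in\R^d$,
\begin{align}
\rho(a,a')&\geq 1/p_a+1/p_{a'},\label{h1}\\
\sum_{a\in A}\int_{M_a}(\rho(x,a)-\rho(x,c))_+\,d\mu&\leq2,\label{h2}\\
\int(\rho(x,B)-\rho(x,c))_+\,d\mu&\leq1.\label{h3}
\end{align}
Then $\card A\leq C(d\log2d)\card B$.
\end{prop}

\begin{proof}
Put $m=\card B$, $h(x)=\rho(x,B)^{1/2}$, $r_a=h(a)$ and $s_a=p_a^{-1/2}$. Let $K$ be the least power of $2$ with $K\geq2^{14}d^2$. By \eqref{h2} and Lemma~\ref{tail}, for all $t>0$,
\begin{equation}\label{mom}
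\int_{M_a}|x-a|\,d\mu\leq4\sqrt d\,p_as_a,\qquad\int_{M_a\cap\{|x-a|\geq t\}}|x-a|\,d\mu\leq\frac{16d}t.
\end{equation}

\emph{Step 1: exceptional points.} Discard the points $a$ with $r_a<s_a/2$. By \eqref{h1}, no two of them share a nearest point in $B$, so there are at most $m$. Next discard those for which $h<r_a/4$ on at least half the mass of $M_a$. On that part $\rho(x,a)-h(x)^2\geq r_a^2/2\geq s_a^2/8$. So each of them contributes at least $\frac1{16}$ to $\sum_a\int_{M_a}(\rho(x,a)-h^2)_+\,d\mu$, which is at most $2m$ by \eqref{h2}. We have discarded at most $33m$ points.

For every remaining $a$, \eqref{mom} and Markov's inequality show that
\[F_a=\{x\in M_a:h(x)\geq r_a/4,\ |x-a|\leq32\sqrt d\,r_a\}\]
has mass at least $p_a/4$. Hence
\begin{equation}\label{unit}
\int_{F_a}h^2\,d\mu\geq\frac1{256}.
\end{equation}
Let $Q_a=\{b\in B:|a-b|\leq Kr_a\}$. Call a remaining point $a$ \emph{quiet} if $\diam Q_a\leq r_a/K$, and \emph{active} otherwise.

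\emph{Step 2: active points.} We use a hierarchy of nets, as in \cite{HM}. For $j\in\mathbb Z$ let $B_j$ be a maximal $2^j$-separated subset of $B$, chosen so that $B_{j+1}\subseteq B_j$. Define $k$ by $2^k=16K^3$. Let $J$ be the set of pairs $(j,b)$ such that $b\in B_j$ has a partner in $B_j\setminus\{b\}$ at distance less than $2^{j+k}$. For fixed $j$, those $b$ that belong to $B_{j+k+1}$ have distinct partners, none in $B_{j+k+1}$. Thus
\[\card J\leq2\sum_j(\card B_j-\card B_{j+k+1})\leq2(k+1)m.\]
For $(j,b)\in J$ put $t=2^jK^2$ and
\[E_{j,b}=\{x:t\leq h(x)<2t,\ |x-b|\leq h(x)+2^j\}.\]
On $E=E_{j,b}$ we have $t^2\leq\rho(x,b)\leq h(x)^2+5t^2/K^2$. By \eqref{h3} and Lemma~\ref{tail},
\[t^2\mu(E)\leq7d\big(1+5t^2\mu(E)/K^2\big).\]
Therefore $t^2\mu(E)\leq14d$ and $\int_Eh^2\,d\mu\leq56d$.

These sets cover $F_a$ for every active $a$. Indeed, given $x\in F_a$, choose $j$ with $2^jK^2\leq h(x)<2^{j+1}K^2$, and choose $b\in B_j$ with $|x-b|\leq h(x)+2^j$. Since $h(x)\leq33\sqrt d\,r_a$, we have $2^{j+1}\leq r_a/K<\diam Q_a$. So some $b'\in B_j\setminus\{b\}$ is within $2^j$ of $Q_a$, and
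\[|b-b'|\leq h(x)+2^{j+1}+(32\sqrt d+K)r_a\leq8Kh(x)<2^{j+k}.\]
Thus $(j,b)\in J$. By \eqref{unit}, there are at most $256\cdot56d\cdot2(k+1)m\leq Cm\,d\log2d$ active points.

\emph{Step 3: quiet points.} If $a$ is quiet, then $Q_a$ lies within $2r_a$ of $a$. Its distance from $B\setminus Q_a$ therefore exceeds $(K-2)r_a$, and so exceeds its diameter. Two subsets of $B$ with this last property are disjoint or nested. Hence at most $2m-1$ different sets $Q_a$ occur. It suffices to show that each of them, say $Q$, comes from at most $8d$ quiet points.

Put the origin at a point of $Q$. Let $u$ and $U$ be the least and greatest values of $|a|$ over the quiet points with $Q_a=Q$. For these points $r_a\leq|a|\leq2r_a$. So the points of $Q$ have norm at most $u/K$, and the other points of $B$ have norm at least $KU/4$. Therefore
\[h(x)^2\geq|x|^2-2u|x|/K\qquad\text{for }|x|\leq KU/8.\]
For $|x|>KU/8$ we have $|x-a|\geq|x|/2$. Thus \eqref{mom} gives
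\[\int_{M_a}|x|\,d\mu\leq9\sqrt d\,p_a|a|,\qquad\int_{M_a\cap\{|x|>KU/8\}}|x|\,d\mu\leq\frac{512d}{KU}.\]
Put $\eta=1024d/K\leq\frac1{16d}$. Integrating over $M_a\cap\{|x|\leq KU/8\}$, and using that $a$ is the centroid of $M_a$, we obtain for every $c$
\begin{equation}\label{loc}
\int_{M_a}(h^2-\rho(x,c))_+\,d\mu\geq p_a(2a\cdot c-|c|^2)-\eta\Big(\frac{|c|}U+up_a|a|\Big).
\end{equation}
Let $g_a=p_a|a|^2$. With $c=a$, \eqref{h3} and \eqref{loc} give $g_a\leq1+\eta|a|/U+\eta g_au/|a|$. Hence
\begin{equation}\label{ga}
g_a\leq2\qquad\text{and}\qquad g_a\leq1+\eta|a|/U+2\eta u/|a|.
\end{equation}
We divide the points into two classes.

\emph{Class 1: $g_a\leq1+4\eta u/|a|$.} Here $|a|^2-1/p_a=|a|^2(1-1/g_a)\leq|a|^2(g_a-1)\leq4\eta u|a|$. For two such points, \eqref{h1} gives
\[2a\cdot a'\leq4\eta u(|a|+|a'|)\leq8\eta|a||a'|.\]

\emph{Class 2: $g_a>1+4\eta u/|a|$.} By \eqref{ga}, such a point satisfies $up_a|a|\leq2u/|a|<|a|/U$. Take two of them with $a\cdot a'\geq0$ and masses $p=p_a\geq p'=p_{a'}$. Since $1<g_a,g_{a'}\leq2$, we have $p'|a'|\leq\sqrt2\,p|a|$. So $c=(pa+p'a')/(p+p')$ satisfies $|c|\leq(1+\sqrt2)|a|$. Add the inequalities \eqref{loc} for $a$ and $a'$ at this $c$. The error terms total at most $3(1+\sqrt2)\eta|a|/U$, so by \eqref{h3}
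\[1+\frac{8\eta|a|}U\geq\frac{|pa+p'a'|^2}{p+p'}=\frac{pg_a+p'g_{a'}+2pp'\,a\cdot a'}{p+p'}\geq1+p'\,a\cdot a'.\]
As $1/p'\leq|a'|^2\leq U|a'|$, it follows that $a\cdot a'\leq8\eta|a||a'|$.

Since $8\eta\leq\frac1{2d}$, Lemma~\ref{code} shows that each class has at most $4d$ points. This completes the proof.
\end{proof}

To verify the hypotheses we merge two points and insert another. The cost of a merger is Ward's formula \cite{W}. The comparison of deletions with insertions is in the spirit of the micro-macro inequalities of \cite{GLP}.

\begin{note}\label{note2}
Let $P$ and $\ga$ be as in Proposition~\ref{prop0}, and let $A\subseteq\ga$ have at least two points. Let $M_a$ be the Voronoi regions, made disjoint by removing null sets, and put $P_a=P(M_a)$. Define
\[\lambda=\min_{a\neq a'\in A}\frac{P_aP_{a'}}{P_a+P_{a'}}\rho(a,a'),\qquad Y=\bigcup_{a\in A}M_a,\qquad\mu=\lambda^{-1}P|_Y.\]
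Then \eqref{h1} holds. Let $a_0,a_1$ attain the minimum, with $P_{a_0}\leq P_{a_1}$. Assigning both of their regions to the joint centroid $\bar a$ raises the distortion by $\lambda$. Deleting $a_0$ alone raises it by at most $P_{a_0}\rho(a_0,a_1)\leq2\lambda$. Inserting $c$ after this deletion lowers it by at least $\int(\rho(x,\ga)-\rho(x,c))_+\,dP$. Since $\ga$ is optimal, \eqref{h2} holds as well.
\end{note}

\begin{theorem}\label{theo2}
Let $P$ be a symmetric probability measure on $\R^d$ whose support has at least $n$ points. In every optimal set of $n$-means, each of $\overline{H_1}$ and $\overline{H_2}$ is served by at least $cn/(d\log2d)$ points.
\end{theorem}

\begin{proof}
Let $\ga$ be optimal, let $\beta\neq\emptyset$ be the set of its points that serve $\overline{H_2}$, and put $A=\ga\setminus\beta$ and $B=\gs\beta$. We may assume that $\card A\geq2$, and we use the notation of Note~\ref{note2}. Up to null sets, $Y\subseteq H_1$, and $\rho(x,\ga)=\rho(x,\beta)$ on $\gs Y$.

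Given $c\in\R^d$, replace $a_0,a_1$ by $\bar a,\gs c$. The distortion rises by at most $\lambda$ on $Y$ and does not rise elsewhere. On $\gs Y$ it falls by at least
\[\int_{\gs Y}(\rho(x,\beta)-\rho(x,\gs c))_+\,dP=\int_Y(\rho(x,B)-\rho(x,c))_+\,dP.\]
By optimality this is at most $\lambda$, which is \eqref{h3}. Proposition~\ref{key} gives $n\leq(1+Cd\log2d)\card\beta$. The other side is treated in the same way.
\end{proof}

\section{Sharpness of the bound}\label{sec5}

We now construct measures that attain the order in Theorem~\ref{theo2}. As in Proposition~\ref{prop2}, we first make many sites equally valuable and then break the tie.

\begin{defi}
A \emph{block} consists of a nonempty finite set $Z$ of \emph{anchors} and a measure $\nu$ with finite support disjoint from $Z$. The support is partitioned into at least three sets $T_w$, indexed by their distinct centroids $w\in W$, where $W\cap Z=\emptyset$. We require the following.
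\begin{enumerate}
\item[(B1)] For every $T\subseteq\supp\nu$, the number $\gamma(T)=\max_c\int_T(\rho(x,Z)-\rho(x,c))\,d\nu$ is at most $1$, with equality exactly for the sets $T_w$.
\item[(B2)] There is $w_0\in W$ such that, for every other $w\in W$, some closed ball meets $Z\cup W$ exactly in $\{w_0,w\}$.
\item[(B3)] For some vector $\zeta$, the function $y\mapsto y\cdot\zeta$ on $Z\cup W$ has a unique maximum at $w_0$ and a unique minimum at some $w_1\in W$.
\end{enumerate}
\end{defi}

\begin{lemma}\label{blocks}
Suppose that $\R^d$, $d\geq2$, contains a block. Let $k\geq1$ and $n=k(2\card Z+\card W)$. Then there is a symmetric $P$, with finite support of at least $n$ points, such that every optimal set of $n$-means has exactly $k(\card Z+1)$ points on one side of the mirror, and none of its points serves both sides.
\end{lemma}

\begin{proof}
Take the translates of the block by $it\zeta$, $1\leq i\leq k$, with $t$ large. From now on $Z,W,\nu$ refer to their union, so that $n=2\card Z+\card W$. Join each copy of $w_0$ to the other centroids of its own block and to the copy of $w_1$ in the next block. This gives a tree on $W$. Its two color classes are the $k$ copies of $w_0$ and the remaining vertices, of which there are more than $k$.

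Each edge $e$ is cut out of $Z\cup W$ by a closed ball. Within a block this is (B2). Between blocks, (B3) shows that for large $t$ the ball with diameter $e$ will do. Shrink the ball, first about its center and then about the endpoint of $e$ that reaches its boundary, until both endpoints are on the boundary. Its center $x_e$ is then equidistant from the endpoints of $e$ and farther from the rest of $Z\cup W$. After a small move along the bisector, $x_e\notin\supp\nu$. Choose $\kappa>0$ with $\rho(x_e,y)>\rho(x_e,e)+\kappa$ for all $e$ and all $y\in(Z\cup W)\setminus e$. For $U\subseteq W$ put
\[\Phi(U)=\sum_e\big(\rho(x_e,Z\cup U)+\kappa\card(U\cap e)\big).\]
The term for $e$ is least exactly when $\card(U\cap e)=1$. So the minimizers of $\Phi$ are the two color classes.

Place all these points in $H_1$, at a distance from $L$ much larger than their diameter. A set $T$ that meets two distant blocks has $\gamma(T)<0$. Hence (B1) holds for the union of all the blocks and their reflections. For small $\eps>0$ let
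\[\nu_\eps=\sum_{w\in W}(1-\eps\kappa\deg w)\,\nu|_{T_w},\qquad\mu_\eps=\nu_\eps+\eps^{-2}\sum_{z\in Z}\delta_z+\eps\sum_e\delta_{x_e},\]
and put $E_\eps=\int\rho(x,Z)\,d\nu_\eps$. Let $P$ be the normalization of $\mu_\eps+\gs\mu_\eps$. If $U_1,U_2\subseteq W$ and $\card U_1+\card U_2=\card W$, then $Z\cup U_1\cup\gs(Z\cup U_2)$ has unnormalized distortion at most
\begin{equation}\label{cost}
2E_\eps-\card W+\eps(\Phi(U_1)+\Phi(U_2)).
\end{equation}

By Proposition~\ref{prop0}, an optimal set consists of the centroids of a partition of $\supp P$ into $n$ classes. There are finitely many partitions, so it suffices to examine one that is optimal along a sequence $\eps\to0$. Its distortion is bounded, so no class contains two anchors. Exactly $\card W$ classes therefore contain none. The limit of the distortion is at least $2E_0-\sum\gamma(T)$, where $T$ runs over the intersections of these classes with $\supp(\nu+\gs\nu)$. By \eqref{cost} and (B1), each such $T$ is some $T_w$ or $\gs T_w$. Let $U_1$ and $U_2$ be the sets of $w$ that occur in these two ways.

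The centroid of a class with an anchor is within $O(\eps^2)$ of that anchor. Every other centroid is within $O(\eps)$ of its $w$ or $\gs w$. Moving the centroids to these points changes the cost of the partition by $O(\eps^2)$. So the optimal distortion is at least \eqref{cost} minus $O(\eps^2)$. Comparison with the two color classes shows that $U_1$ and $U_2$ both minimize $\Phi$. Their cardinalities add up to $\card W$, so they are different color classes. Finally, no point serves both sides, because the two halves are far apart.
\end{proof}

\begin{exam}\label{simplex}
Let $d\geq2$ and $Z=\{0\}$. Let $\nu$ have unit masses at the vertices $w_0,\dots,w_d$ of a regular simplex inscribed in the unit sphere, with $T_w=\{w\}$. For nonempty $T$ we have $\gamma(T)=1-(\card T-1)/d$, which gives (B1). The points $w_0,w_j$ are strictly nearer to $2(w_0+w_j)$ than all other points of $Z\cup W$, which gives (B2). For (B3) take $\zeta=w_0-w_1$. Thus one side can be left with exactly $2n/(d+3)$ points. In the plane this is two fifths.
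\end{exam}

To gain a logarithm we use about $d$ sites on each of about $\log d$ scales. The following lemma keeps the scales from reinforcing each other.

\begin{lemma}\label{random}
Let $N$ be large and $\Lambda=\lfloor\frac17\log_2N\rfloor$. Let $I=\{4,\dots,\Lambda\}\times\{1,\dots,N\}$, and call the first coordinate $l(i)$ of $i\in I$ its level. There are unit vectors $u_i\in\R^N$, $i\in I$, with $|u_i\cdot u_j|\leq N^{-1/3}$ for $i\neq j$ and
\[\Big|\sum_{i\in J}2^{-l(i)}u_i\Big|^2\leq81\sum_{i\in J}4^{-l(i)}\qquad\text{for all }J\subseteq I.\]
\end{lemma}

\begin{proof}
Let all coordinates be independent random signs divided by $\sqrt N$. By Hoeffding's inequality, the first property holds with probability tending to $1$. Write $u(J)=\sum_J2^{-l(i)}u_i$ and $\Sigma(J)=\sum_J4^{-l(i)}$. A sum $X$ of weighted independent signs with variance $1$ satisfies $\mathbb Ee^{X^2/4}\leq\sqrt2$. So for each $J$, the probability that $|u(J)|^2>9\Sigma(J)$ is at most $2^{N/2}e^{-9N/4}\leq e^{-1.9N}$.

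Let $\mathcal F_l$ be the family of sets $J$ with all levels at most $l$ and with $4^l\Sigma(J)\leq N$. Then
\[\card\mathcal F_l\leq e^N\prod_{l(i)\leq l}\big(1+e^{-4^{l-l(i)}}\big)\leq e^{1.4N}.\]
Hence, with probability tending to $1$, we have $|u(J)|\leq3\sqrt{\Sigma(J)}$ on all the families $\mathcal F_l$, $l\leq\Lambda$.

Now let $J$ be arbitrary, and let $l_0\leq\Lambda$ be the largest integer with $4^{l_0}\Sigma(J)\leq N$. The part of $J$ with levels at most $l_0$ lies in $\mathcal F_{l_0}$ and contributes at most $3\sqrt{\Sigma(J)}$ to $|u(J)|$. If $l_0<\Lambda$, the part with level $l>l_0$ lies in $\mathcal F_l$ and contributes at most $3\cdot2^{-l}\sqrt N$. These last contributions total at most $3\cdot2^{-l_0}\sqrt N\leq6\sqrt{\Sigma(J)}$.
\end{proof}

\begin{lemma}\label{big}
For all large $d$, there is a block in $\R^d$ with $\card Z=200$ and $\card W\geq c\,d\log d$.
\end{lemma}

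\begin{proof}
Put $R=200$ and write $\R^d=\R^{R-1}\times\R^N$. Let $z_1,\dots,z_R$ be the vertices of a regular simplex inscribed in the unit sphere of $\R^{R-1}$. The anchors are the points $(z_r,0)$. With the notation of Lemma~\ref{random}, define $s_i>1$ by $s_i-1/s_i=2^{l(i)}$, and put $v_i=s_iu_i$ and $p_i=1/(s_i^2-1)$. Then $2^{l(i)}<s_i<2^{l(i)+1}$, $p_iv_i=2^{-l(i)}u_i$ and $p_i>\frac124^{-l(i)}$. So, for large $N$, distinct $i,j$, and all $J\subseteq I$,
\begin{equation}\label{vs}
|v_i|^2>256,\qquad|v_i\cdot v_j|\leq4^{\Lambda+1}N^{-1/3}<\tfrac12,\qquad\Big|\sum_Jp_iv_i\Big|^2\leq162\sum_Jp_i.
\end{equation}
Let $T_i=\{(z_r,v_i):1\leq r\leq R\}$, and give each of its points the mass $p_i/R$. Its centroid is $(0,v_i)$, and $\gamma(T_i)=p_i(|v_i|^2-1)=1$.

Let $T\subseteq\supp\nu$ be nonempty. The maximum in $\gamma(T)$ is attained at the centroid, and therefore
\begin{equation}\label{double}
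\nu(T)\gamma(T)=\int_T\int_T\big(v\cdot v'-\tfrac12|z-z'|^2\big)\,d\nu(z,v)\,d\nu(z',v').
\end{equation}
Put $t_i=\card(T\cap T_i)$ and $m_i=t_ip_i/R$. We split \eqref{double} according to the pair of indices $(i,j)$, noting that $\frac12|z_r-z_{r'}|^2>1$ for $r\neq r'$.
\begin{itemize}
\item A pair $i\neq j$ with $t_i,t_j\geq1$ and $\max(t_i,t_j)\geq2$ contributes at most $m_im_j(v_i\cdot v_j-\frac12)<0$.
\item A pair $(i,i)$ with $t_i=R$ contributes $m_i$.
\item A pair $(i,i)$ with $2\leq t_i<R$ contributes at most $m_i^2|v_i|^2<m_i$, because $|v_i|^2>R$.
\item If $J=\{i:t_i=1\}$ is nonempty, the pairs in $J\times J$ together contribute at most $R^{-2}|\sum_Jp_iv_i|^2$. By \eqref{vs} this is less than $\sum_Jm_i$.
\end{itemize}
Since $\nu(T)=\sum m_i$, we get $\gamma(T)\leq1$, with equality only if $T$ is one of the $T_i$. This is (B1).

Fix an index $i_0$ and let $w_0=(0,v_{i_0})$. For $i\neq i_0$, consider the closed ball with center $x=(0,v_{i_0}+v_i)$ and radius $|x|$. It contains no anchor. It contains $(0,v_j)$ if and only if $|v_j|^2\leq2(v_{i_0}+v_i)\cdot v_j$, and by \eqref{vs} this means $j\in\{i_0,i\}$. This is (B2). By \eqref{vs} again, (B3) holds with $\zeta=(0,v_{i_0}-v_{i_1})$ for any $i_1\neq i_0$. Finally, $\card W=N(\Lambda-3)$.
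\end{proof}

\begin{theorem}\label{theo3}
For every $d\geq2$ and infinitely many $n$, there is a symmetric $P$ on $\R^d$, with finite support of at least $n$ points, that has the following property. In every optimal set of $n$-means, one closed side of the mirror contains, and is served by, at most $Cn/(d\log2d)$ points.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{blocks} to the block of Lemma~\ref{big} when $d$ is large, and to Example~\ref{simplex} in the finitely many remaining dimensions.
\end{proof}

\begin{corollary}\label{cor1}
Let $P$ be any probability measure on $\R^d$ whose support has at least $n$ points, and let $m\geq1$. If $n>Cm\,d\log2d$, then the unconstrained errors satisfy
\[V_{n-1}-V_n<V_m-V_{m+1}.\]
For each $d\geq2$ and infinitely many $m$, this inequality fails for some such $P$ and some $n>m$ with $n\geq cm\,d\log2d$.
\end{corollary}

\begin{proof}
Let $A$ and $B$ be optimal sets of $n$-means and $m$-means, and apply Note~\ref{note2} with $\ga=A$. Then $V_{n-1}-V_n\leq\lambda$. If the inequality fails, then $V_m-V_{m+1}\leq\lambda$, which implies \eqref{h3}. Proposition~\ref{key} then gives $n\leq Cm\,d\log2d$.

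For the second assertion take a measure $\widetilde P$ constructed for Theorem~\ref{theo3}, and let $P$ be $\widetilde P$ conditioned on $H_1$. Its optimal sets have $m$ points on one side and $n>m$ on the other, where $n\geq cm\,d\log2d$. Each point serves only its own side. Hence $\supp P$ has at least $n$ points, and
\[V_n(P)+V_m(P)\leq2V_{n+m}(\widetilde P)\leq V_{n-1}(P)+V_{m+1}(P).\qedhere\]
\end{proof}

\begin{remark}
Theorems~\ref{theo2} and~\ref{theo3} give the order in $d$ of the least possible proportion, but not its value in a fixed dimension. In the plane, as $n\to\infty$, its lower limit is positive and at most $\frac25$. We do not know the exact number.
\end{remark}

\begin{thebibliography}{BCDRV}

\bibitem[AST]{AST} A. Aggarwal, B. Schieber and T. Tokuyama, \emph{Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications}, Discrete Comput. Geom. 12 (1994), 263--280.

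\bibitem[BCDRV]{BCDRV} P. Biteng, M. Caguiat, D. Deb, M.K. Roychowdhury and B.V. Villanueva, \emph{Constrained quantization for a uniform distribution}, to appear in Houston J. Math., arXiv:2312.16615.

\bibitem[BFJ]{BFJ} A. Bhattacharya, Y. Freund and R. Jaiswal, \emph{On the $k$-means/median cost function}, arXiv:1704.05232.

\bibitem[BG]{BG} B.G. Bodmann and C.J. George, \emph{On the minimum of the mean-squared error in 2-means clustering}, Involve 12 (2019), no.~2.

\bibitem[BP]{BP} G. Boutoille and G. Pag\`es, \emph{Optimal Bregman quantization: existence and uniqueness of optimal quantizers revisited}, arXiv:2506.01746.

\bibitem[BS]{BS} F. Brock and A.Yu. Solynin, \emph{An approach to symmetrization via polarization}, Trans. Amer. Math. Soc. 352 (2000), 1759--1796.

\bibitem[DGS]{DGS} P. Delsarte, J.M. Goethals and J.J. Seidel, \emph{Spherical codes and designs}, Geom. Dedicata 6 (1977), 363--388.

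\bibitem[GL]{GL} S. Graf and H. Luschgy, \emph{Foundations of quantization for probability distributions}, Lecture Notes in Mathematics 1730, Springer, Berlin, 2000.

\bibitem[GLP]{GLP} S. Graf, H. Luschgy and G. Pag\`es, \emph{The local quantization behavior of absolutely continuous probabilities}, Ann. Probab. 40 (2012), 1795--1828.

\bibitem[HM]{HM} S. Har-Peled and M. Mendel, \emph{Fast construction of nets in low-dimensional metrics and their applications}, SIAM J. Comput. 35 (2006), 1148--1184.

\bibitem[PR]{PR} M. Pandey and M.K. Roychowdhury, \emph{Constrained quantization for probability distributions}, arXiv:2305.11110.

\bibitem[Q]{Q} C. Qian, \emph{Asymptotics of constrained quantization for compactly supported measures}, arXiv:2505.10801.

\bibitem[T]{T} T. Tarpey, \emph{Principal points and self-consistent points of symmetrical multivariate distributions}, J. Multivariate Anal. 53 (1995), 39--51.

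\bibitem[TBKPR]{TBKPR} P. Tamrakar, B. Bimpong, S.K. Katiyar, S. Pandit and M.K. Roychowdhury, \emph{Optimal sets and quantization errors under geometric constraints for discrete distributions}, arXiv:2507.07923.

\bibitem[W]{W} J.H. Ward, Jr., \emph{Hierarchical grouping to optimize an objective function}, J. Amer. Statist. Assoc. 58 (1963), 236--244.

\end{thebibliography}

\end{document}
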